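# The Price of Learning Whether Inventory Binds in Nonparametric Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

A seller has $\theta$ periods to sell a fixed stock under an unknown demand function. The best static price is either the unconstrained price or the clearance price, and the best heuristics of Lei, Jasin and Sinha begin by finding out which. We ask what this one bit costs. Let $m$ be one minus the reciprocal of the elasticity at the clearance price, so that the stock binds when $m\ge0$. Among policies with worst-case regret $O(\sqrt\theta)$, we determine the least possible regret over the whole range $m\ge0$. It is $\Theta(\sqrt\theta)$ when $m=O(\theta^{-1/4})$. It is asymptotic to $\kappa\log(\theta m^4)/m^2$ when $\theta^{-1/4}\ll m\ll1$. For fixed $m>0$, at almost every market size, it is asymptotic to $[2\kappa+\frac12\Gamma(1-m^2)]\log\theta$. The constants $\kappa$ and $\Gamma$ are explicit, and one policy attains all three bounds.

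*Key words:* revenue management; nonparametric learning; stochastic approximation; sequential testing; phase transition.

## 1. Introduction.

A seller with limited stock faces one of two problems. If stock is ample, she must maximize the revenue rate. If it is scarce, she must find the price at which it just sells out. Lei, Jasin and Sinha [14] build their heuristics on this distinction. They spend about $\log^3\theta$ periods identifying the regime and then run a search suited to it. The resulting revenue loss is $O(\sqrt\theta)$ for each fixed demand function.

In that analysis the distance between the two candidate prices is fixed, and identification is a negligible preliminary. We ask how much revenue identification must cost, and how the cost grows as the two prices approach each other. It turns out to be a leading term whenever stock is scarce. Near the boundary between the regimes it accounts for almost all of the regret.

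**The proposed heuristic.** Our policy follows the clearance price with a Robbins–Monro recursion. Near the boundary, it perturbs the iterates and runs a sequential test on the slope of revenue. Away from the boundary, the fluctuations of the iterates already supply a fraction $m^2$ of the required evidence. The policy buys the remainder at the most informative discount per unit of lost revenue.

**Related literature.** For unknown nonparametric demand, Besbes and Zeevi [3] obtain regret of order $\theta^{3/4}$ up to logarithms. Wang, Deng and Ye [18] obtain $O(\sqrt\theta\log^{4.5}\theta)$ uniformly over a class, and [14] removes the logarithm for a fixed function. For known demand and scarce stock, the regret is $O(\log\theta)$ by Jasin [9] and $\Omega(\log\theta)$ by Wang and Wang [17]. Polylogarithmic bounds are also known for parametric demand over repeated seasons [5], and when information on demand is supplied in advance [1, 2]. We know of no earlier determination of the cost of identifying the regime.

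Several of our tools are borrowed. Lai and Robbins [11, 12] found the logarithmic cost of Robbins–Monro and showed that its iterates permit estimation of the slope. Our end-of-season control is the re-solving rule of [9]. Horizon-dependent testing boundaries appear in [7, 10], and gradient search over demand rates appears in [4]. The lower bounds use the change of measure of [8, 13] and Rissanen's volume argument [16].

**Remainder of this paper.** Section 2 gives the model and Section 3 the results. Section 4 proves the upper bounds, and Section 5 concludes. The appendices contain the lower bounds and one auxiliary proof.

## 2. Problem Formulation.

### 2.1. Model setting.

There are $\theta$ periods and an integer number $\rho\theta$ of units, with $\rho\in(0,1)$ fixed. In period $t$ the seller posts a price $p_t\in I=[\underline p,\bar p]\subset(0,\infty)$ and observes a Bernoulli demand $D_t$ with mean $\lambda(p_t)$. She may instead post a shut-off price with zero demand, and must do so after stock-out. Write $r(p)=p\lambda(p)$, and let $R=r\circ\lambda^{-1}$ be revenue as a function of the demand rate.

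**Modeling Assumptions**

- **A1.** $\lambda\in C^2(I)$, $0<\lambda<1$ and $\lambda'<0$.
- **A2.** $R''<0$; equivalently, $(1/\lambda)''>0$.
- **A3.** The maximizer $p^u$ of $r$ is interior to $I$, and $\lambda(\bar p)<\rho$.

These conditions define an open set $\mathcal F\subset C^2(I)$. The seller knows only $\theta$, $\rho$ and $I$.

### 2.2. The deterministic pricing problem.

Let $\lambda^u=\lambda(p^u)$ and $\lambda^D=\min\{\lambda^u,\rho\}$. The deterministic relaxation [6] has value $\theta R(\lambda^D)$ and shadow price $\mu=R'(\lambda^D)\in[0,\bar p]$. Call $\lambda$ *scarce* if $\lambda^u\ge\rho$ and *ample* otherwise. Put $x(p)=\lambda(p)-\rho$ and $\sigma^2=\rho(1-\rho)$. When the clearance price $p^c=\lambda^{-1}(\rho)$ exists, define
$$m=\frac{R'(\rho)}{p^c}=1-\frac{\rho}{p^c|\lambda'(p^c)|}<1,\qquad \kappa=\tfrac12\sigma^2|R''(\rho)|.$$
The *margin* $m$ has the sign and the order of $\lambda^u-\rho$.

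The loss from posting $p$ once is $g(p)=R(\lambda^D)+\mu(\lambda(p)-\lambda^D)-r(p)$. It satisfies
$$g(p)\asymp(\lambda(p)-\lambda^D)^2,\qquad g(p)\sim\kappa x(p)^2/\sigma^2\ \text{ as }p\to p^c\text{, for scarce }\lambda. \tag{1}$$
The first relation also holds at the shut-off price.

### 2.3. Performance metric and asymptotic setting.

The regret $\mathcal R_\theta(\lambda)$ is $\theta R(\lambda^D)$ minus expected revenue. Policies are non-anticipating and may depend on $\theta$. A policy is **safe** if $\sup_{\lambda\in\mathcal K}\mathcal R_\theta(\lambda)=O(\sqrt\theta)$ for every compact $\mathcal K\subset\mathcal F$.

Let $Y_t=\sum_{s\le t}(D_s-\rho)$ be the *excess* of sales over schedule. Since $\mu\lambda^D=\mu\rho$ and $Y_\theta\le0$, regret equals the expectation of the *loss*
$$\sum_{t\le\theta}g(p_t)+\big(\bar pY_\theta^+-\mu Y_\theta\big). \tag{2}$$
All terms are nonnegative. As in [14], we analyze our policy as if it continued after stock-out. At most $Y_\theta^+$ sales are then fictitious, so the expectation of (2) bounds the true regret.

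Throughout, $L=\log\theta$ and $\theta$ is large. Constants $C$ and order symbols are uniform over $\lambda$ in a compact subset of $\mathcal F$. We write $\mathrm{kl}$ for Bernoulli relative entropy and $P_A$ for projection onto an interval $A$.

## 3. Main Results.

### 3.1. Preliminary ideas.

Suppose $m>0$. The ample functions hardest to distinguish from $\lambda$ are close to $\min\{\lambda(p),\rho p^c/p\}$, whose revenue curve is that of $\lambda$ cut off at height $r(p^c)$. Define
$$i(p)=\mathrm{kl}\big(\lambda(p),\min\{\lambda(p),\rho p^c/p\}\big),\qquad \Gamma=\inf_{p:\,i(p)>0}\frac{g(p)}{i(p)},$$
$$\Phi(\lambda)=2\kappa+\tfrac12\Gamma(1-m^2).$$
Thus $\Gamma$ is the least loss per unit of evidence for scarcity. Near $p^c$ we have $\lambda(p)-\rho p^c/p\sim mx(p)$, so (1) gives $0<\Gamma\le2\kappa/m^2$.

The formula for $\Phi$ has a simple reading. Locating $p^c$ costs $\kappa L$, and steering the stock to zero costs another $\kappa L$. Safety requires $L/2$ units of evidence, of which locating $p^c$ supplies $m^2L/2$.

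### 3.2. The heuristic: Certify and Clear.

Each subroutine has a tolerance $\epsilon$, and we put $\delta=\epsilon^3$.

**Fit$(\epsilon,u)$.** Let $k=\lceil\epsilon^{-10}\rceil$. Post each of $k+1$ equally spaced prices spanning $I$ for $\lceil k^6u\rceil$ periods. Let $\hat\lambda$ be the Bernstein polynomial whose node values are the empirical means.

Hats denote quantities computed from $\hat\lambda$. The fit is *usable* if $\hat\lambda\in\mathcal F$ has a clearance price $\hat p$ at least $\epsilon$ from the ends of $I$, and $b=|\hat\lambda'(\hat p)|\in[\epsilon,1/\epsilon]$.

**Track.** Let $j_0=\lceil\sqrt L\rceil$ and $W=[\hat p-\delta,\hat p+\delta]$. Set $v_1=\dots=v_{j_0+1}=\hat p$ and $y_1=\dots=y_{j_0}=0$. For $j>j_0$, post $v_j$, let $y_j$ be the demand minus $\rho$, and set
$$v_{j+1}=P_W\big(v_j+y_j/(bj)\big).$$

**Clear.** With $n$ periods left, run Track afresh for $\lfloor n/2\rfloor$ periods, and let $v$ be the next iterate. Then *land*: with $j$ periods left and current excess $Y$, put $Z=Y/j$ and post $v+Z/b$. Landing stops as soon as $|Z|>b\delta$ or $j=1$, and $v$ is posted from then on.

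When *alarms* are enabled, Clear is interrupted after tracking step $K$ if

- (i) the projection was active;
- (ii) $S_K^2>\epsilon LK$, where $S_K=\sum_{j\le K}y_j$; or
- (iii) $b^2\sum_{j\le K}(v_j-\bar v_K)^2>\sigma^2\log K+\epsilon L$, where $\bar v_K=K^{-1}\sum_{j\le K}v_j$.

It is interrupted during landing, up to and including the moment landing stops, if

- (iv) $Y^2/j>L^2$.

**Test.** Run Track afresh. After its step $j$, post $v_j-h_j/b$ and $v_j+h_j/b$ once each, where $h_j=j^{-1/4}$. Let $X_j$ be the first revenue minus the second, divided by $\hat p$. Summing over completed rounds, put
$$H=2\sum h_j^2,\qquad T=\frac{\sum h_jX_j}{\sigma\sqrt{2H}},\qquad \ell=\log(\sqrt\theta/H).$$
For each integer $k\ge1$ with $\sqrt\theta e^{-\sqrt k}\ge L/\epsilon^2$, the first round with $H\ge\sqrt\theta e^{-\sqrt k}$ is a *checkpoint*. Stop at the first checkpoint with $|T|\ge(1+\epsilon)\ell^{1/2}+\ell^{1/4}$, or else at the last one. Declare "scarce" if $T>0$ and "ample" otherwise.

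**Search.** With $n$ periods left and excess $Y_0$, put
$$\rho'=\rho-Y_0/n,\quad \tau_0=\min\{\hat\lambda^u,\rho'\},\quad J=[\tau_0-\epsilon,\min\{\tau_0+\epsilon,\rho'\}],\quad\gamma=1/|\hat R''(\tau_0)|.$$
In batch $k=0,1,\dots$, let $N=2^k\lceil L\rceil$ and $h=N^{-1/4}$. Alternate, period by period, between two runs of length $N$ with targets $\tau=\tau_k\pm h$. A run starts from $u_1=\bar p$, posts $P_I(u_t)$, and sets $u_{t+1}=u_t+(D_t-\tau)/\sqrt N$. Let $G_k$ be the revenue of the plus run minus that of the minus run, divided by $2hN$. Set $\tau_{k+1}=P_J(\tau_k+\gamma G_k)$.

**Certify-and-Clear Algorithm (CC).** Steps 1–3 use $\epsilon=L^{-1/200}$, and Steps 4–5 use $\epsilon=1/\log L$. If an instruction is undefined, post $\bar p$.

- **Step 1: Rough fit.** Run Fit$(\epsilon,\sqrt L)$. Go to Step 4 unless the fit is usable, $\hat\lambda\le1-\epsilon$, $\hat m\ge\epsilon^{1/8}$ and $\max\hat i\ge\epsilon$.
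- **Step 2: Probe.** Let $q$ minimize $\hat g/\hat i$ over $\{\hat i\ge\epsilon\}$, and let $a=(1-\hat m^2)/2+\sqrt\epsilon$. Post $q$ for $\lceil aL/\hat i(q)\rceil$ periods. If mean demand is below $\hat\lambda(q)-\delta$, go to Step 4.
- **Step 3: Clear with alarms.** Go to Step 4 only if an alarm sounds.
- **Step 4: Careful identification.** Run Fit$(\epsilon,L)$. If alarm (iv) sounded, go to Step 5a. Otherwise, if the fit is unusable, go to Step 5b. Otherwise run Test and follow its verdict.
- **Step 5a (scarce).** Run Clear without alarms.
- **Step 5b (ample).** Run Search.

**Theorem 1.** *CC is safe. Moreover, let scarce functions $\lambda_\theta$ converge in $C^2$ to $\lambda_*\in\mathcal F$, and write $m=m(\lambda_\theta)$ and $\kappa=\kappa(\lambda_*)$.*

*(a) If $m(\lambda_*)>0$, then $\mathcal R_\theta(\lambda_\theta)\le(\Phi(\lambda_*)+o(1))\log\theta$.*

*(b) If $m\to0$ and $\theta m^4\to\infty$, then $\mathcal R_\theta(\lambda_\theta)\le(1+o(1))\,\kappa\log(\theta m^4)/m^2$.*

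### 3.3. Matching lower bounds.

**Theorem 2.** *Every safe policy satisfies the following, with $\lambda_\theta$, $m$ and $\kappa$ as in Theorem 1.*

*(a) Let $S$ be a compact interval such that $s\lambda\in\mathcal F$ has positive margin for all $s\in S$. For every $\eta>0$, the Lebesgue measure of*
$$\{s\in S:\ \mathcal R_\theta(s\lambda)\le(\Phi(s\lambda)-\eta)\log\theta\}$$
*tends to zero. In particular, $\limsup\mathcal R_\theta(s\lambda)/\log\theta\ge\Phi(s\lambda)$ for almost every $s$.*

*(b) If $m\to0$ and $\theta m^4\to\infty$, then $\mathcal R_\theta(\lambda_\theta)\ge(1-o(1))\,\kappa\log(\theta m^4)/m^2$.*

*(c) If $\theta m^4=O(1)$, then $\mathcal R_\theta(\lambda_\theta)=\Omega(\sqrt\theta)$.*

The exceptional set in (a) allows for policies that happen to guess $p^c$. Parts (b) and (c) have no exceptions.

**Remark 1.** A seller who is told that stock is scarce can omit the probe and Test. The proofs of Lemmas 1 and 2(a) below then bound her regret by $(2\kappa+o(1))\log\theta$ at every margin. Everything above that level is the cost of the missing bit. At $m=0$, this raises regret from logarithmic order to $\sqrt\theta$.

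**Remark 2.** For linear demand with $\lambda\le1-\rho$, we have $g=\kappa x^2/\sigma^2$ and $i\le m^2x^2/(2\sigma^2)$. Hence $\Gamma=2\kappa/m^2$ and $\Phi=\kappa(1+m^{-2})$. At elasticity 2, identification accounts for three fifths of the optimal regret.

## 4. Proof of Results.

### 4.1. Outline of the Proofs and Key Lemmas.

Call a fit *accurate* if every empirical mean is within $k^{-3}$ of its expectation. By Hoeffding's inequality this fails with probability at most $e^{-\sqrt L}$ in Step 1 and $1/\theta$ in Step 4. The two fits last $o(L)$ and $L^{1+o(1)}$ periods.

We use standard properties of the Bernstein operators $B_k$ [15]. They are uniformly bounded on $C^2$, $B_kf\to f$ in $C^2$, and $\|B_kf-f\|_{C^1}\le Ck^{-1/2}\|f\|_{C^2}$. Changing the node values by $\eta$ changes the polynomial by $O(k^2\eta)$ in $C^2$. An accurate fit therefore satisfies
$$\|\hat\lambda-\lambda\|_{C^1}=O(\epsilon^5),\qquad\|\hat\lambda-\lambda\|_{C^2}=o(1). \tag{3}$$
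It is usable if $\lambda$ is scarce. Whenever it is usable, $p^c=\hat p+O(\epsilon^5)$ exists and $b\asymp1$.

The letter $\xi$ denotes a demand minus its conditional mean. For a Bernoulli demand with mean $\pi$, Taylor's formula gives
$$\log\mathbb Ee^{u\xi}\le\tfrac12u^2\big(\pi(1-\pi)+|u|\big). \tag{4}$$

**1. Clearing with an accurate fit.**

**Lemma 1.** *Condition on an accurate, usable fit, and let $U^*=\max_{j_0\le j\le\theta}jb^2(v_{j+1}-p^c)^2$.*

*(a) $\mathbb E\sum_{j\le\theta}x(v_j)^2\le(\sigma^2+o(1))L$, $\ \mathbb E(U^*)^2=O(L)$, and $P(U^*>3L)\le1/\theta$.*

*(b) The probability that any of (i)–(iii) occurs is at most $\exp(-L^{1/3})$.*

*(c) Start Clear without alarms, with $n\ge2$ periods left and excess $Y_0$. Its expected loss is at most $(2\kappa+o(1))L+C\epsilon^{-6}Y_0^2/n$ for scarce $\lambda$, and at most $C(\theta m^2+L+\epsilon^{-6}Y_0^2/n)$ for ample $\lambda$. If $Y_0^2\le n$, condition (iv) has probability $O(L^{-3})$.*

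**2. Protection against a misleading fit.** The first fit is too short to be trusted, so the next lemma does not assume accuracy.

**Lemma 2.** *Condition on any first fit that leads to Step 2.*

*(a) For scarce $\lambda$, the expected loss in Steps 2–3 is $O(L^4)$.*

*(b) For ample $\lambda$ and $K\ge L^2$, the probability of passing the probe and completing tracking step $K$ without alarm is at most $K^{-1/2}+2/\theta$.*

**3. Identification near the boundary.** Put $\nu=m^2\sqrt\theta$.

**Lemma 3.** *Condition on an accurate, usable second fit. If $m\ne0$, the verdict of Test is wrong with probability $O(1/\nu)$. If $\nu\ge2$, the final value of $H$ satisfies*
$$(\mathbb EH^2)^{1/2}\le L^{1+o(1)}+\frac{2\sigma^2}{m^2}\Big[(1+o(1))\log\nu+C\log^{3/4}\nu\Big].$$

**4. Pricing after an ample verdict.**

**Lemma 4.** *Given an accurate second fit and $n\ge\theta/3$, Search has expected loss $O(\sqrt\theta+\epsilon^{-2}Y_0^2/\theta)$ in either regime.*

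### 4.2. Proof of Lemma 1.

Put $z_j=b(v_j-p^c)$ and $U_j=jz_{j+1}^2$. Since $p^c\in W$,
$$U_j-U_{j-1}\le z_j^2+2z_jy_j+y_j^2/j. \tag{5}$$
As long as no projection has been active, (5) is an equality, and it remains one if $p^c$ is replaced by any other center. In that case we also have
$$S_K=\sum_{j\le K}(z_{K+1}-z_j),\qquad\sum_{j\le K}\frac{y_j^2}j=\sigma^2\log K+O(\log L). \tag{6}$$
The first identity follows from $y_j=j(z_{j+1}-z_j)$. The second also uses $y_j^2=\sigma^2+(1-2\rho)y_j$ for $j>j_0$. These identities hold for every usable fit.

**(a)** For $j>j_0$ we have $y_j=-s_jz_j+\xi_j$, where $s_j=1+O(\delta)$ is predictable. Also $U_{j_0}=O(\epsilon^{10}\sqrt L)$ and $\mathbb Ey_j^2=\sigma^2+o(1)$. Summing the expectations of (5) proves the first claim.

By (5) and Hoeffding's lemma,
$$\mathbb E[e^{U_j/2}\mid\text{past}]\le e^{U_{j-1}/2}\exp\Big(\frac{2-U_{j-1}}{4j}\Big)\le e^{U_{j-1}/2}+\frac2j.$$
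So $e^{U_j/2}+\sum_{j<t\le\theta}2/t$ is a nonnegative supermartingale. The maximal inequality gives
$$P(U^*\ge u)\le\big(e^{U_{j_0}/2}+2L\big)e^{-u/2},$$
which implies the other two claims.

**(b)** Take $u=\epsilon^8\sqrt L\ge L^{0.46}$. On $\{U^*<u\}$ we have $|z_j|\le\min\{\epsilon^4,\sqrt{2u/j}\}$. This excludes (i), and (6) gives $S_K^2=O(uK)$, which excludes (ii).

Apply the maximal inequality to $\exp(\delta\sum z_j\xi_j-\delta^2\sum z_j^2/8)$. With probability at least $1-e^{-\sqrt L}$, all partial sums satisfy $\sum z_j\xi_j\le\delta\sum z_j^2/8+\sqrt L/\delta$. Then (5) and (6) give $\sum_{j\le K}z_j^2\le\sigma^2\log K+O(\delta L)$. Centering at the mean only decreases this sum, so (iii) is excluded.

**(c)** Put $\beta=x(v)$ and $Q=jZ^2$. Tracking changes the excess by a martingale with bounded increments plus $O(\sqrt{nU^*})$. By (a), at the start of landing,
$$\|Q\|_2\le C(Y_0^2/n+\sqrt L),\qquad\|n\beta^2\|_2\le C\sqrt L.$$
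During landing, $x(v+Z/b)=\beta-sZ$ with $s=1+O(\delta)$. The next value of $Z$ is
$$Z'=Z+\frac{\beta+(1-s)Z+\xi}{j-1}.$$
Expanding $Q'=(j-1)Z'^2$ and its square, and using Young's inequality, we obtain
$$\mathbb E[Q'-Q\mid\text{past}]\le-(1-2\epsilon)Z^2+\frac{\beta^2}\epsilon+\frac{\sigma^2+o(1)}{j-1},$$
$$\mathbb E[Q'^2-Q^2\mid\text{past}]\le-jZ^4+4j|Z|^3|\beta|+C(Z^2+j^{-2})\le C(j\beta^4+1/j).$$
The first bound shows that landing contributes at most $(\sigma^2+o(1))L+CY_0^2/n$ to $\mathbb E\sum x(p_t)^2$. The second gives $\mathbb EQ^2\le C(Y_0^4/n^2+L)$ at every stopping time up to the end of landing. Markov's inequality then proves the claim about (iv).

When landing stops, $j\le1+Q/(b\delta)^2$. The remaining loss is $O(j+|Y|)=O(j+Q)$, whose expectation is $O(\epsilon^{-6}(\sqrt L+Y_0^2/n))$. Add the tracking bound in (a) and apply (1). For ample $\lambda$, use $g\le C(m^2+x^2)$. $\square$

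### 4.3. Proof of Lemma 2.

Let $A_K$ be the event that Track completes step $K$ without alarm. Let $M$ be the event that $|\sum_{j_0<j\le K}\xi_j|\le\sqrt{KL}$ for all $K\le\theta$. By the Azuma–Hoeffding inequality, $P(M^c)\le2/\theta$.

On $A_K\cap M$, the absence of (ii) and (iii) gives
$$(K-j_0)|x(\bar v_K)|\le|S_K|+\sqrt{KL}+C\sum_{j\le K}|v_j-\bar v_K|\le C\epsilon^{-1}\sqrt{KL}.$$
Consequently
$$|x(\bar v_K)|\le C\epsilon^{-1}\sqrt{L/K}, \tag{7}$$
the case $K<2j_0$ being trivial.

**(a)** The probe lasts $O(L/\epsilon)$ periods. On $M$, tracking loses $O(L/\epsilon^2)$ by (7) and (iii). If landing begins, then (6), (7) and (ii) give $\theta x(v)^2=O(L/\epsilon^2)$. Before alarm (iv), $\sum Z^2=O(L^3)$. If landing stops without alarm, the remaining time and the excess are $O(L^2/\epsilon^8)$. These losses total $O(L^4)$, and $M^c$ contributes $O(1)$.

**(b)** Let $I_K$ be the interval of prices in $W$ satisfying the bound in (7). If it is empty, so is $A_K\cap M$. Otherwise $x=O(\delta)$ on $W$. Since $\lambda^u<\rho$, it follows that $r'\ge-O(\delta)$ on $[\underline p,\hat p+\delta]$. As $q<\hat p$, this gives
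$$\lambda(q)\le\rho\hat p/q+O(\delta),\qquad|\lambda'|/b\le1-\hat m+O(\epsilon^2)\ \text{ on }W. \tag{8}$$

*The probe.* On $[\rho/2,1-\epsilon/2]^2$, the function $\mathrm{kl}$ is $O(1/\epsilon)$-Lipschitz. Since $\hat i(q)\ge\epsilon$, moving its arguments $\hat\lambda(q)$ and $\rho\hat p/q$ by $O(\delta)$ preserves their order and changes its value by a factor $1+O(\epsilon)$. By (8) and Chernoff's bound, the probe is passed with probability at most $\theta^{-a+O(\epsilon)}$.

*The iterates.* Choose at most $L$ points of $I_K$ so that every point of $I_K$ is within $1/(b\sqrt K)$ of one of them. Fix such a point $c$. Put $z_j=b(v_j-c)$ and $V=\sum z_j^2$, where sums now run over $j_0<j\le K$. On $A_K\cap\{b|\bar v_K-c|\le K^{-1/2}\}$,
$$V\le\sigma^2\log K+O(\epsilon L),\qquad Kz_{K+1}^2=O(\epsilon L),\qquad\Big|x(c)\sum z_j\Big|=O(\sqrt L/\epsilon).$$
The equality case of (5), with (6), yields
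$$-\sum z_jy_j\ge\tfrac12(V+\sigma^2\log K)-O(\epsilon L).$$
By (8), $y_j=x(c)-s_jz_j+\xi_j$ with $s_j\le1-\hat m+O(\epsilon^2)$. Therefore
$$-\sum z_j\xi_j\ge\tfrac12\sigma^2\log K+(\hat m-\tfrac12)V-O(\epsilon L).$$
Define
$$\mathcal E=\exp\Big(-\frac{\hat m}{\sigma^2}\sum z_j\xi_j-\Big(\frac{\hat m^2}{2\sigma^2}+\epsilon\Big)V\Big).$$
Since $|z_j|\le2\epsilon^2$ always, (4) gives $\mathbb E\mathcal E\le1$. On the event under consideration,
$$\log\mathcal E\ge\frac{\hat m}2\log K-\frac{\hat m(1-\hat m)}{2\sigma^2}V-O(\epsilon L)\ge\frac{\hat m^2}2\log K-O(\epsilon L).$$
Markov's inequality and a union bound over $c$ give $P(A_K\cap M)\le LK^{-\hat m^2/2}\theta^{O(\epsilon)}$.

Track does not use the probe's observations, so the two bounds multiply. Their product is at most $\theta^{-1/2}(\theta/K)^{\hat m^2/2}\le K^{-1/2}$. $\square$

### 4.4. Proof of Lemma 3.

Assume $m>0$; otherwise replace $T$ by $-T$. Condition on a path $(v_j)$ with $U^*\le3L$. The $X_j$ are then independent, with means
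$$2h_j\big(m'+O(h_j+\sqrt{L/j})\big),\qquad m'=-\frac{r'(p^c)}{b\hat p}=(1+o(1))m.$$
At a checkpoint in round $j$, we have $H\sim4\sqrt j$ and $H\ge L\log^2L$. The mean of $\sum h_jX_j$ is thus $m'H+O(\sqrt H+\sqrt L\log H)=m'H+O(\sqrt H)$.

Put $w=m'\sqrt{H/2}/\sigma$. For some constant $C_0$, every checkpoint and every $y\ge0$, we have unconditionally
$$P\big(T\le w-C_0-(1+\epsilon)y\big)\le e^{-y^2}+2/\theta. \tag{9}$$
For $y\le\sqrt L$ this is Chernoff's bound: its parameter is $O(1)$ and $h_j\le L^{-1/8}$, so (4) gives the variance proxy $(1+O(\delta))\sigma^2H$. Larger $y$ follow by monotonicity, and Lemma 1(a) removes the conditioning.

*Wrong verdict.* By (9), stopping with $T\le0$ at a given checkpoint has probability at most
$$C\exp(-\ell-\ell^{3/4}/2-w^2/4)+2/\theta.$$
For large $\ell$, take $y=\ell^{1/2}+\ell^{1/4}/4+w/2$. For bounded $\ell$, which includes the last checkpoint, bound $P(T\le0)$ directly.

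Since $e^{-\ell}=O(w^2/\nu)$, the first term is $O(\nu^{-1}\exp(-\ell^{3/4}/2))$. At checkpoint $k$ we have $\ell\ge\sqrt k-1$, and there are $O(L^2)$ checkpoints. The sum is therefore $O(1/\nu)$.

*Duration.* The first checkpoint has $H=O(L/\epsilon^2)$. If Test stops later, let $w_-$ be the value of $w$ at the preceding checkpoint; otherwise put $w_-=0$. Whenever $w\ge1$ we have $\ell\le\ell^\circ:=\log\nu+C$. Put
$$w^\circ=(1+\epsilon)(\ell^\circ)^{1/2}+(\ell^\circ)^{1/4}+C_0+1.$$
Applying (9) at the first checkpoint with $w>w^\circ+2y$ gives $P(w_->w^\circ+2y)\le e^{-y^2}+2/\theta$. Since $w^4=O(\theta)$, it follows that $\|(w_--w^\circ)^+\|_4=O(1)$.

From one checkpoint to the next, $w$ grows by a factor at most $1+C/(1+\ell)$. If $0<w_-\le2w^\circ$, then $\log\nu=O(1+\ell)$ at that checkpoint, so the increase is $O(1)$. If $w_->2w^\circ$, the next value is $O(w_--w^\circ)$. In both cases the final value is at most $w^\circ+C+C(w_--w^\circ)^+$. Substituting into $H=2\sigma^2w^2/m'^2$ completes the proof. $\square$

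### 4.5. Bounding the Revenue Loss of CC.

**Entering Step 4 before landing.** Let $\Lambda$ be the supremum, over such histories, of the conditional expected loss in Steps 4–5. At entry, at least $0.4\theta$ periods remain, and the excess is $O(\sqrt{\theta L})$ by (ii). The fit costs $L^{1+o(1)}$, including the event that it is inaccurate.

Test uses fewer than $0.03\theta$ periods. The three prices of round $j$ have total mean excess $O(|x(v_j)|+h_j^2)$. By Lemma 1(a) and Cauchy–Schwarz, Step 5 starts with $\mathbb EY_0^2=O(\theta L)$.

For scarce $\lambda$, round $j$ loses at most $(\kappa/\sigma^2+o(1))2h_j^2+C\epsilon^{-1}x(v_j)^2$. Lemmas 1 and 4 give
$$\Lambda\le(\kappa/\sigma^2+o(1))\,\mathbb EH+C\sqrt\theta\,P(\text{verdict ample})+L^{1+o(1)}.$$
This is $O(\sqrt\theta)$ because $H\le\sqrt\theta$. If $\nu\to\infty$, Lemma 3 improves it to
$$\Lambda\le(1+o(1))\,\kappa\log(\theta m^4)/m^2+L^{1+o(1)}. \tag{10}$$

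For ample $\lambda$, an unusable fit leads directly to Lemma 4. Otherwise Test has $O(H^2)$ rounds, and
$$\Lambda\le C\big(m^2\,\mathbb EH^2+\sqrt\theta+\theta m^2P(\text{verdict scarce})\big)=O(\sqrt\theta).$$
Here we use $H\le\sqrt\theta$ if $\nu<2$, and Lemma 3 if $\nu\ge2$.

**Entering Step 4 through alarm (iv).** Let $\lambda$ be scarce. At the alarm, $Y^2/j=O(L^2)$. If the fit takes more than a third of the remaining time, the remaining loss is $O(L^2)$. Otherwise Clear restarts with $Y_0^2/n=O(L^2)$. By Lemma 1(c), the expected remaining loss is $O(L^3)$ in either case.

**Safety.** For scarce $\lambda$, Lemma 2(a) bounds the regret by $O(L^4)+\Lambda$. For ample $\lambda$, Lemma 2(b) shows that tracking in Step 3 has expected duration $O(\sqrt\theta)$, and that landing begins with probability $O(\theta^{-1/2})$. The regret is $O(\sqrt\theta)$ in both cases.

**The constants.** An inaccurate first fit contributes $e^{-\sqrt L}O(L^4+\Lambda)$, which is negligible by (10). Suppose the first fit is accurate and leads to Step 2. By (3), $\hat g-g$, $\hat i-i$ and $\hat m-m$ are $O(\epsilon^5)$.

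The probe has length $\Omega(\sqrt\epsilon L)$, so it fails with probability at most $e^{-\sqrt L}$. By Lemma 1 and the choice of $q$, for any $q'$ with $i(q')\ge2\epsilon$ the expected loss is at most
$$(1+o(1))\Big[2\kappa+\frac{1-m^2}2\cdot\frac{g(q')}{i(q')}\Big]L+2e^{-L^{1/3}}\Lambda. \tag{11}$$

In part (a), every accurate first fit leads to Step 2. Choosing a fixed $q'$ that nearly attains $\Gamma(\lambda_*)$ proves the claim.

In part (b), suppose first that $\hat m\ge\epsilon^{1/8}$. Choose $q'$ with $x(q')=m^2$. Then $i(q')\sim m^6/(2\sigma^2)\gg\epsilon$, so Step 2 is entered. Moreover $g(q')/i(q')\sim2\kappa/m^2$ and $L\sim\log(\theta m^4)$, so (11) gives the claim.

If instead $\hat m<\epsilon^{1/8}$, the policy goes directly to Step 4. Now $m\le2L^{-1/1600}$, which implies $\log(\theta m^4)/m^2=\Omega(L^{1+1/800})$. The last term of (10) is then negligible. This proves Theorem 1. $\square$

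## 5. Conclusion and Future Work.

For a safe policy, learning that stock is scarce always has a leading-order cost. We have determined the resulting regret, with its constant, down to the critical margin $\theta^{-1/4}$, and its order below that margin.

Three limitations suggest further work. The tolerances in CC were chosen for the proofs, and its error terms vanish too slowly for practical use. Theorem 2(a) uses safety on all of $\mathcal F$, so known curvature bounds might permit a smaller constant. Finally, with several resources the seller must identify a set of binding constraints, and we do not know how much of that evidence tracking provides.

## Appendix A: Proof of Theorem 2.

Let $P$ and $Q$ be the laws of the history under a fixed policy and two measurable demand functions $\lambda$ and $\lambda_Q$. The chain rule and data processing give, for every event $E$,
$$\mathbb E_P\sum_t\mathrm{kl}(\lambda(p_t),\lambda_Q(p_t))\ge P(E)\log\frac1{Q(E)}-\log2. \tag{12}$$
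The sum runs up to the time at which $E$ is determined. Write $x_t=x(p_t)$.

### A.1. Parts (b) and (c).

Fix a small $h>0$ and a smooth $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and support in $[-h,h]$. For $\lambda=\lambda_\theta$, define
$$\tilde\lambda=\lambda-d\,x\,\chi(x).$$
For small $d_0$, the functions obtained in this way from all $\lambda_\theta$ and from $\lambda_*$, with $d\in[0,d_0]$, form a compact subset of $\mathcal F$. One safety constant therefore applies to all of them.

The clearance price is unchanged, and the new margin is $(m-d)/(1-d)$. For $d>m$, the function $\tilde\lambda$ is ample, with $\Delta=\rho-\tilde\lambda^u\asymp d-m$.

Let $E=\{\sum_{t\le\theta}x_t^2\le\theta\Delta^2/4\}$. Since $|\tilde\lambda-\rho|\le|x|$, the triangle inequality gives $\sum(\tilde\lambda(p_t)-\tilde\lambda^u)^2\ge\theta\Delta^2/4$ on $E$. By (1) and safety,
$$Q(E)\le\frac C{\sqrt\theta(d-m)^2},\qquad P(E^c)\le\frac{C\,\mathcal R_\theta(\lambda)}{\theta(d-m)^2}.$$
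As $d\to0$, the left side of (12) is at most $(1+\omega(h)+o(1))\,d^2\mathcal R_\theta(\lambda)/(2\kappa)$, where $\omega(h)\to0$ as $h\to0$.

For (b), take $d=(1+h)m$. We may assume $\mathcal R_\theta\le2\kappa m^{-2}\log\nu$. Then $P(E)\to1$, and the right side of (12) is at least $(1-o(1))\log\nu$. Letting $h\to0$ proves (b), since $2\log\nu=\log(\theta m^4)$.

For (c), take $d=m+A\theta^{-1/4}$. We may assume $\mathcal R_\theta\le\sqrt\theta$. Both probabilities above are then at most $C/A^2$. For a large fixed $A$ the right side of (12) exceeds 1, so $\mathcal R_\theta=\Omega(d^{-2})=\Omega(\sqrt\theta)$. $\square$

### A.2. Part (a).

All quantities now refer to the true function $\lambda_s=s\lambda$. Since $\Phi$ is bounded on $S$, it suffices to consider pairs $(s,\theta)$ with $\mathcal R_\theta(\lambda_s)\le AL$ for a fixed $A$. Then $\mathbb E\sum x_t^2$ and the expected leftover stock are $O(L)$.

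Let $n=\lfloor\theta/2\rfloor$. Split $\mathbb E\sum g(p_t)$ into three parts:

- $G_0$, from periods $t\le n$ with $|x_t|\le2/L$;
- $G_1$, from the other periods $t\le n$;
- $G_2$, from periods $t>n$.

By (1), $g(p)\sim2\kappa\,\mathrm{kl}(\lambda_s(p),\rho)$ as $x(p)\to0$.

**Selling out.** Let $Q$ agree with the true law, except that demand has mean $\rho$ whenever $t>n$ and $|x_t|\le1/L$. Inequality (12) applies equally to this time-dependent demand. Let $E$ be the event that at most $L^4$ units are left over and at most $L^4$ periods have $|x_t|>1/L$. Then $P(E)\to1$.

Under $Q$, generate demands from independent uniforms $\omega_t$. On $E$, the binomial variable $\sum_{t>n}\mathbf 1\{\omega_t\le\rho\}$ is within $2L^4$ of the stock at time $n$, of which it is independent. Hence $Q(E)=O(L^4/\sqrt\theta)$, and (12) gives
$$G_2\ge(\kappa-o(1))L. \tag{13}$$

**Locating the price.** Partition $S$ into $O(L^2)$ cells of length at most $L^{-2}$. Let $u=u(s)$ be a fixed point of the cell containing $s$. Under $Q_u$, demand has mean $\rho$ where $|\lambda_u-\rho|\le1/L$, and mean $\lambda_u$ elsewhere. Put
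$$E_s=\Big\{\Big|\frac1n\sum_{t\le n}\lambda_s(p_t)-\rho\Big|\le\frac L{\sqrt n}\Big\}.$$
Markov's inequality gives $P(E_s)=1-O(1/L)$. Each price path lies in $E_s$ for a set of $s$ of measure $O(L/\sqrt\theta)$. Thus $\int_SQ_{u(s)}(E_s)\,ds=O(L^3/\sqrt\theta)$. Outside a set $N_\theta$ of measure $O(1/L)$, we have $Q_{u(s)}(E_s)\le L^4/\sqrt\theta$.

In (12), periods with $|\lambda_u(p_t)-\rho|\le1/L$ contribute at most $(1+o(1))G_0/(2\kappa)$. The other periods have expected number $O(L^3)$ and contribute $O(L^{-4})$ each. For $s\notin N_\theta$, therefore,
$$G_0\ge(\kappa-o(1))L. \tag{14}$$

**Certifying scarcity.** Fix $s$ and a small $\zeta>0$. Let $\psi$ be convex and $C^2$, with $\psi=0$ on $(-\infty,0]$, $0\le\psi'\le1$ and $\psi(y)\ge y-\zeta$. Define
$$f(p)=\frac p{\rho p^c}-\zeta(p-p^c)+\zeta(p-p^c)^2,\qquad\frac1{\tilde\lambda}=f+\psi\Big(\frac1{\lambda_s}-f\Big).$$
For small $\zeta$, the function $1/\tilde\lambda$ exceeds 1 and has positive first and second derivatives. Moreover $\tilde\lambda(p^c)=\rho$, $\tilde r'(p^c)=\zeta p^c\rho^2>0$ and $\tilde r(\bar p)<\tilde r(p^c)$. So $\tilde\lambda$ belongs to $\mathcal F$ and is ample.

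The event $E=\{\sum_{t\le n}x_t^2\le L^2\}$ has $P(E)\to1$, and it forces loss $\Omega(\theta)$ under $\tilde\lambda$. Safety gives $Q(E)=O(\theta^{-1/2})$.

Since $\tilde\lambda$ lies between $\lambda_s$ and $1/f$, we have $|\lambda_s-\tilde\lambda|\le(m+O(\zeta+|x|))|x|$. Writing $o_\zeta(1)$ for terms that vanish with $\zeta$,
$$\mathrm{kl}(\lambda_s,\tilde\lambda)\le\big(m^2/(2\kappa)+o_\zeta(1)\big)g\qquad\text{where }|x|\le\zeta^{1/3}.$$
Also $\tilde\lambda=\min\{\lambda_s,\rho p^c/p\}+O(\zeta)$, so
$$\mathrm{kl}(\lambda_s,\tilde\lambda)\le i+O(\zeta)\le\big(1/\Gamma+o_\zeta(1)\big)g\qquad\text{where }|x|>\zeta^{1/3}.$$
Recall that $m^2/(2\kappa)\le1/\Gamma$. Apply (12), let $\theta\to\infty$, and then let $\zeta\to0$. This yields
$$\frac{m^2}{2\kappa}G_0+\frac{G_1}\Gamma\ge\Big(\frac12-o(1)\Big)L. \tag{15}$$

Add (13), $\Gamma$ times (15), and $1-\Gamma m^2/(2\kappa)\ge0$ times (14). The result is $G_0+G_1+G_2\ge(\Phi(\lambda_s)-o(1))L$. Hence each fixed $s$ lies in the set of Theorem 2(a) and outside $N_\theta$ for only finitely many $\theta$. Bounded convergence shows that the measure of that set tends to zero. Fatou's lemma gives the almost-everywhere statement. $\square$

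## Appendix B: Proof of Lemma 4.

If $|Y_0|>\epsilon n$, the trivial bound $O(\theta)$ suffices. Otherwise, by (3), $J$ contains $\lambda^\circ=\min\{\lambda^u,\rho'\}$, which maximizes $R$ on $J$. All targets lie within $o(1)$ of $\lambda^D$, and $\gamma|R''|=1+o(1)$ on $J$.

**One run.** Let $c=\lambda^{-1}(\tau)$ and $d_t=\lambda(P_I(u_t))-\tau$. Then $(u_t-c)d_t\le-d_t^2/C$. Squaring the recursion and summing gives, for $t\le N$,
$$\sqrt N(u_{t+1}-c)^2+\frac2C\sum_{s\le t}d_s^2\le C\sqrt N+2\sum_{s\le t}(u_s-c)\xi_s.$$
Taking expectations shows that $\mathbb E(u_t-c)^2=O(1)$. Taking $L^2$ norms then shows that $\|\sum d_s^2\|_2=O(\sqrt N)$. Since $\sum_{s\le t}(D_s-\tau)=\sqrt N(u_{t+1}-u_1)$, both this sum and $\sum d_s$ are $O(\sqrt N)$ in $L^2$. By Taylor's formula, revenue over $t$ periods is $tR(\tau)+O(\sqrt N)$ in $L^2$. Consequently $\mathbb E(G_k-R'(\tau_k))^2=O(N^{-1/2})$.

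**The batches.** Let $\Delta_k=R(\lambda^\circ)-R(\tau_k)\ge(\tau_k-\lambda^\circ)^2/C$. Concavity and the projection inequality give
$$\Delta_{k+1}\le R'(\tau_{k+1})(\lambda^\circ-\tau_{k+1})\le\big(|G_k-R'(\tau_k)|+o(1)|\tau_{k+1}-\tau_k|\big)\,|\lambda^\circ-\tau_{k+1}|.$$
Hence $\Delta_{k+1}\le\Delta_k/4+C(G_k-R'(\tau_k))^2$, and $\mathbb E\Delta_k=O(4^{-k}+N^{-1/2})$.

The two runs alternate, so their first-order deviations cancel even in an unfinished batch. Summing over batches shows that expected revenue is at least $nR(\lambda^\circ)-O(\sqrt\theta)$. Since $\tau_k\le\rho'$, we also have $\mathbb EY_\theta^+=O(\sqrt\theta)$. The expected loss is therefore at most
$$n\big(R(\lambda^D)-R(\lambda^\circ)\big)-\mu Y_0+O(\sqrt\theta).$$
The map $y\mapsto R(\min\{\lambda^u,y\})$ has a Lipschitz derivative, equal to $\mu$ at $\rho$. The first two terms are thus $O(Y_0^2/n)$ in total. $\square$
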